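# A Short Proof of the Characterizations of Prox-Regular Sets in Banach Spaces with Moduli of Convexity and Smoothness of Power Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a Banach space whose norm is uniformly convex and uniformly smooth, with both moduli of power type. Bernard, Thibault and Zlateva characterized the prox-regularity of a closed set $C\subset X$ at a point in terms of the distance function $d_C$, the metric projection and the proximal normal cone. We give a short proof of their full list of local equivalences, with the same Hölder exponents, and of the corresponding list on a tube of prescribed radius. The proof rests on one condition, that $d_C$ has slope one, and on one consequence of uniform convexity. Apart from standard facts about the norm and subdifferentials, it uses only Baire's theorem and Ekeland's principle, once each.

*Keywords:* Prox-regular set, distance function, slope, metric projection, uniform convexity, Ekeland's variational principle

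*2020 Mathematics Subject Classification:* Primary 49J52; Secondary 41A65, 46B20

Federer [10] studied the closed subsets of $\mathbb R^n$ onto which all sufficiently close points project uniquely. In Hilbert space, Clarke, Stern and Wolenski [7] described the sets whose distance function is continuously differentiable on a tube. Poliquin, Rockafellar and Thibault [16] showed that the local form of this property is prox-regularity. Bernard, Thibault and Zlateva extended both theories to Banach spaces with moduli of convexity and smoothness of power type. Their main result is the local Theorem 4.9 of [2], and its counterpart on tubes is Theorem 5.2 there.

The subject was continued in [3] and is treated at length in Thibault's book [18]. On tubes, Balashov and Ivanov [1] related proximal smoothness to the existence of supporting balls in uniformly convex and uniformly smooth spaces, and G. E. Ivanov [12] treated nonsymmetric gauges. G. M. Ivanov [14] studied another form of hypomonotonicity of the normal cone. Konstantinov and Zlateva [15] gave direct proofs of two intrinsic properties of prox-regular sets in Hilbert space.

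The proof in [2] develops a theory of local Moreau envelopes. It appeals to theorems of Lau, Borwein–Giles, Mordukhovich–Shao and Fitzpatrick. It prolongs normal segments by projecting onto a superlevel set of $d_C$, computing a Clarke normal cone and running a continuation argument. On tubes it also needs an induction over enlargements of $C$.

We prove both theorems, under the same hypotheses, without any of these steps. The main tool is Lemma 1.1, which says that a direction of almost maximal growth of $d_C$ points away from every almost nearest point. This single inequality gives:

- existence, uniqueness and continuity of nearest points where $d_C$ has slope one;
- with Baire's theorem, the density of points having a nearest point;
- with Ekeland's principle, the prolongation of a normal segment to its full length in one step;
- the Hölder estimate on a tube of the full radius.

The ingredients have classical sources. Lemma 1.1 is an application of Clarkson's sharpened triangle inequality [8]. The slope condition, and the passage from it to maximal growth of $d_C$ on balls in Lemma 3.3, come from Vlasov's work on $\delta$-suns and almost convex sets [19]; see also [4]. Lemma 3.1 is in the line of Fitzpatrick's results [11], and Lemma 3.2 recovers Stechkin's density theorem [17]. Proposition 2.3, the Cauchy argument in Lemma 4.2 and the treatment of weakly closed sets follow [2], and Lemma 2.4 is a much shortened substitute for [2, Lemma 2.7]. All of these are proved here. Our contribution is the reduction of both theorems to Lemma 1.1 and the slope condition. The detailed comparison above is with [2]; we have not made a line-by-line comparison with [1], [12] or [18].

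Section 1 contains the basic inequality, and Section 2 the definitions related to prox-regularity. Section 3 studies the points of slope one. The local theorem is proved in Section 4 and the theorem on tubes in Section 5.

## 1. Notation and preliminaries

Throughout, $X$ is a real Banach space whose norm has modulus of convexity of power type $q\ge2$ and modulus of smoothness of power type $s\in\,]1,2]$. This is the standing assumption of [2]. In particular, for some $k>0$,

$$\|a+b\|\le 2-2k\|a-b\|^q\qquad\text{whenever }\|a\|=\|b\|=1. \tag{1}$$

We put $\alpha:=(s-1)/q$ and $\nu(a):=a/\|a\|$ for $a\ne0$. Open and closed balls are written $B(x,r)$ and $B[x,r]$.

We use the following standard facts [5, 20]. The space $X$ is reflexive, and it has the Kadec property: a weakly convergent sequence whose norms converge to the norm of its limit converges strongly. The duality mapping $J=\nabla\frac12\|\cdot\|^2$ is a bijection from $X$ onto $X^*$, with $\|Ja\|=\|a\|$ and $J(\lambda a)=\lambda Ja$. By convexity,

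$$\langle Ja,b-a\rangle\le\tfrac12\|b\|^2-\tfrac12\|a\|^2. \tag{2}$$

For every bounded set there are $K,K'>0$ such that, for $a,b$ in that set,

$$\langle Ja-Jb,a-b\rangle\ge K\|a-b\|^q,\qquad \|Ja-Jb\|\le K'\|a-b\|^{s-1}. \tag{3}$$

Ekeland's principle [9] is used in the following standard form. *Let $M\subset X$ be closed, let $f:M\to\mathbb R$ be continuous and bounded above, and let $u\in M$ and $\lambda>0$. Then some $w\in M$ satisfies*

$$f(w)\ge f(u)+\lambda\|w-u\|\quad\text{and}\quad f(v)\le f(w)+\lambda\|v-w\|\ \text{ for all }v\in M. \tag{4}$$

Let $f$ be locally Lipschitz. A functional $x^*$ belongs to the Fréchet subdifferential $\partial_Ff(u)$ if $f(u+h)-f(u)\ge\langle x^*,h\rangle-o(\|h\|)$ as $h\to0$. It belongs to the Dini subdifferential $\partial^-f(u)$ if, for each fixed $e\in X$, one has $f(u+te)-f(u)\ge t\langle x^*,e\rangle-o(t)$ as $t\downarrow0$. The function $f$ is *Fréchet regular* at $u$ if $\partial_Ff(u)$ equals the Clarke subdifferential. About the latter we need only that it is nonempty, and that it reduces to the derivative when $f$ is $C^1$ near $u$ [6].

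We fix a nonempty closed set $C\subset X$. We write $d=d_C$ for its distance function, which is 1-Lipschitz, and
$$P(u):=\{x\in C:\|u-x\|=d(u)\}.$$
"Single-valued" means that $P(u)$ has exactly one element, which is then also denoted by $P(u)$.

**Lemma 1.1.** *Let $u\notin C$, $y\in C$, $h\neq0$ and $m:=\min\{\|h\|,d(u)\}$. Then*

$$2km\,\|\nu(h)-\nu(u-y)\|^q\le\big[\|u-y\|-d(u)\big]+\big[d(u)+\|h\|-d(u+h)\big]. \tag{5}$$

**Proof.** Put $a:=u-y$, so that $m\le\|a\|$ and $m\le\|h\|$. Apply the triangle inequality and (1) to
$$a+h=(\|a\|-m)\nu(a)+(\|h\|-m)\nu(h)+m\big(\nu(a)+\nu(h)\big).$$
This gives $d(u+h)\le\|a+h\|\le\|a\|+\|h\|-2km\|\nu(h)-\nu(a)\|^q$, which is (5). $\square$

**Lemma 1.2.** *If $\|e\|=1$, $\tau>0$ and $x\in P(x+\tau e)$, then $P(x+te)=\{x\}$ for all $t\in[0,\tau[$.*

**Proof.** We may assume $t>0$. The point $u:=x+te$ satisfies $t\ge d(u)\ge d(x+\tau e)-(\tau-t)=t$, so $x\in P(u)$. For any $y\in P(u)$ and $h:=(\tau-t)e$, both brackets in (5) vanish. Hence $u-y=te$, that is, $y=x$. $\square$

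## 2. Prox-regular sets

For $x\in C$, the cone $N_C(x)$ of *proximal normal vectors* consists of those $p\in X$ for which $x\in P(x+\tau p)$ for some $\tau>0$. The cone of *proximal normal functionals* is $N_C^*(x):=J(N_C(x))$. As $J$ is a norm-preserving bijection, we can state the definitions of [2] in terms of vectors.

**Definition 2.1.** The set $C$ is *prox-regular at* $\bar x\in C$ if each $\bar p\in N_C(\bar x)$ admits $\varepsilon,r>0$ with the following property. Whenever $x\in C\cap B(\bar x,\varepsilon)$, $p\in N_C(x)$ and $\|Jp-J\bar p\|<\varepsilon$, the point $x$ is a nearest point to $x+rp$ in $C\cap B(\bar x,\varepsilon)$.

Let $\psi_C$ be the indicator function of $C$. Its proximal subgradients at $x\in C$ are the functionals $Jp$ such that $(p,-1)$ is a proximal normal vector to $\operatorname{epi}\psi_C=C\times[0,\infty[$ at $(x,0)$. Here $X\times\mathbb R$ carries the norm $(\|x\|^2+t^2)^{1/2}$. The squared distance from $(x+\tau p,-\tau)$ to this epigraph is $d(x+\tau p)^2+\tau^2$, so these subgradients form exactly the cone $N_C^*(x)$. Definitions 2.3 and 2.4 of [2] therefore read as follows for $\psi_C$ and $N_C^*$.

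**Definition 2.2.** The function $\psi_C$ is *$J$-primal lower regular* ($J$-plr) at $\bar x\in C$ if there are $\varepsilon,r>0$ such that

$$\langle J(p-t(y-x)),y-x\rangle\le0 \tag{6}$$

for all $x,y\in C\cap B(\bar x,\varepsilon)$, $p\in N_C(x)$ and $t\ge0$ with $\|p\|\le\varepsilon rt$.

The truncated cone $N_C^{*\varepsilon}(x):=\{p^*\in N_C^*(x):\|p^*\|\le\varepsilon\}$ is *$J$-hypomonotone of degree $\rho$ on $B(\bar x,\varepsilon)$* if

$$\big\langle J(p_1-\rho(x_2-x_1))-J(p_2-\rho(x_1-x_2)),\,x_2-x_1\big\rangle\le0 \tag{7}$$

for all $x_i\in C\cap B(\bar x,\varepsilon)$ and $p_i\in N_C(x_i)$ with $\|p_i\|\le\varepsilon$, $i=1,2$.

**Proposition 2.3.** *If $C$ is prox-regular at $\bar x$, then $\psi_C$ is $J$-plr at $\bar x$. If $\psi_C$ is $J$-plr at $\bar x$, then (7) holds for some $\varepsilon,\rho>0$.*

**Proof.** Take $\varepsilon,r$ from Definition 2.1 for $\bar p=0$. Let $x,y\in C\cap B(\bar x,\varepsilon)$ and $p\in N_C(x)$ with $\|p\|\le\varepsilon rt/2$. If $t=0$, then $p=0$ and (6) is trivial. Otherwise, prox-regularity applied to $p/(rt)$ gives $\|u-x\|\le\|u-y\|$ for $u:=x+p/t$. By (2),
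$$\langle J(p-t(y-x)),y-x\rangle=t\langle J(u-y),y-x\rangle\le\tfrac t2\big(\|u-x\|^2-\|u-y\|^2\big)\le0.$$
Thus $\psi_C$ is $J$-plr with constants $\varepsilon$ and $r/2$.

For the second assertion, let $\varepsilon,r$ be constants for (6) and take $t=\rho:=1/r$. Adding the inequalities (6) for $(x,y,p)=(x_1,x_2,p_1)$ and $(x_2,x_1,p_2)$ gives (7). $\square$

For an open ball $V$ we shall consider the following property:

$$\exists\gamma>0:\quad\|x_1-x_2\|\le\gamma\|u_1-u_2\|^{1/q}\quad\text{for all }u_i\in V,\ x_i\in P(u_i),\ i=1,2. \tag{8}$$

It does not presuppose that nearest points exist. Since $V$ is bounded, an additional term proportional to $\|u_1-u_2\|$ on the right can always be absorbed into $\gamma$.

**Lemma 2.4.** *If (7) holds with $\varepsilon,\rho>0$, then (8) holds on some ball $V$ centered at $\bar x$.*

**Proof.** Let $\eta:=\min\{\varepsilon/2,\varepsilon/(3\rho)\}$ and $V:=B(\bar x,\eta)$. For $u_i\in V$ and $x_i\in P(u_i)$ we have $\|u_i-x_i\|<\eta$ and $\|x_i-\bar x\|<2\eta$. So (7) applies to $p_i:=3\rho(u_i-x_i)$. Put
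$$a_1:=3(u_1-x_1)-(x_2-x_1),\qquad a_2:=3(u_2-x_2)-(x_1-x_2).$$
Then $\|a_i\|\le7\eta$, and (7) says that $\langle Ja_1-Ja_2,x_2-x_1\rangle\le0$. Since $a_1-a_2=3(u_1-u_2)+(x_2-x_1)$, we obtain from (3)

$$K\|a_1-a_2\|^q\le\langle Ja_1-Ja_2,a_1-a_2\rangle\le3\langle Ja_1-Ja_2,u_1-u_2\rangle\le42\eta\|u_1-u_2\|.$$

As $\|x_1-x_2\|\le\|a_1-a_2\|+3\|u_1-u_2\|$, property (8) follows. $\square$

## 3. The slope of the distance function

The set of points where $d$ has *slope one* is
$$S_C:=\Big\{u\notin C:\ \limsup_{h\to0}\frac{d(u+h)-d(u)}{\|h\|}=1\Big\}.$$
The upper limit never exceeds $1$, because $d$ is 1-Lipschitz.

Descent at almost unit rate is always possible. Given $u\notin C$ and $0<t<d(u)$, choose $y_t\in C$ with $\|u-y_t\|<d(u)+t^2$ and put $h_t:=t\,\nu(y_t-u)$. Then

$$\|h_t\|=t,\qquad d(u+h_t)\le\|u-y_t\|-t<d(u)-t+t^2. \tag{9}$$

**Lemma 3.1.** *If $u\in S_C$, then $P(u)$ is a singleton, and every sequence $(y_n)$ in $C$ with $\|u-y_n\|\to d(u)$ converges to $P(u)$.*

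**Proof.** Given $\eta>0$, choose $h$ with $0<\|h\|\le d(u)$ for which the second bracket in (5) is at most $k\eta^q\|h\|$. For $y=y_n$ and large $n$, the first bracket has the same bound. Hence $\|\nu(h)-\nu(u-y_n)\|\le\eta$ for all large $n$. So $(\nu(u-y_n))$ is a Cauchy sequence, and $y_n=u-\|u-y_n\|\nu(u-y_n)$ converges to a point of $P(u)$. Two distinct nearest points would yield a divergent minimizing sequence by alternation. $\square$

**Lemma 3.2.** *The set $S_C$ is dense in $X\setminus C$.*

**Proof.** We have $S_C=\bigcap_{n\ge1}G_n$, where
$$G_n:=\big\{v\notin C:\ d(v+h)-d(v)>(1-\tfrac1n)\|h\|\text{ for some }h\text{ with }\|h\|<\tfrac1n\big\}.$$
Each $G_n$ is open. If $u\notin C$ and $0<t<\min\{d(u),1/n\}$, then (9) shows that $v:=u+h_t$ lies in $G_n$, with $h=-h_t$. Thus $G_n$ is dense in the open set $X\setminus C$, and Baire's theorem applies. $\square$

The next lemma is the step from differentiability to geometry.

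**Lemma 3.3.** *Let $u\notin C$, $x\in P(u)$ and $t>0$. If $B(u,t)\setminus C\subset S_C$, then $x\in P\big(u+t\,\nu(u-x)\big)$.*

**Proof.** For $\lambda\in\,]0,1[$, let $w_\lambda$ be given by (4) for $f=d$ and $M=B[u,t]$. The first inequality in (4) shows that $w_\lambda\notin C$. If $w_\lambda$ were interior to $M$, the second would bound the slope of $d$ at $w_\lambda$ by $\lambda<1$, contrary to the hypothesis. Therefore
$$\|w_\lambda-u\|=t,\qquad d(w_\lambda)\ge d(u)+\lambda t.$$
Inequality (5), with $y=x$ and $h=w_\lambda-u$, now gives
$$2k\min\{t,d(u)\}\,\|\nu(w_\lambda-u)-\nu(u-x)\|^q\le(1-\lambda)t.$$
So $w_\lambda\to w:=u+t\,\nu(u-x)$ as $\lambda\uparrow1$. In the limit, $d(w)\ge d(u)+t=\|w-x\|$. $\square$

## 4. Characterizations of prox-regular sets

We first pass from the regularity of $P$ to that of $d^2$.

**Lemma 4.1.** *If $P$ is single-valued and continuous on an open set $U$, then $d^2$ is $C^1$ on $U$, with $\nabla d^2(u)=2J(u-P(u))$.*

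**Proof.** For $u,v\in U$, we have $d(v)\le\|v-P(u)\|$ and $d(u)\le\|u-P(v)\|$. Together with (2), these give
$$\langle J(u-P(v)),v-u\rangle\le\tfrac12d(v)^2-\tfrac12d(u)^2\le\langle J(v-P(u)),v-u\rangle.$$
As $v\to u$, both functionals tend in norm to $J(u-P(u))$, which depends continuously on $u$. $\square$

**Lemma 4.2.** *If (8) holds on an open ball $V$, then $P$ is single-valued and $\frac1q$-Hölder continuous on $V$, and $d^2$ is differentiable on $V$ with $\alpha$-Hölder continuous derivative.*

**Proof.** Let $u\in V$. By Lemmas 3.1 and 3.2, there are $u_n\in V$ tending to $u$ and $x_n\in P(u_n)$. By (8), $(x_n)$ is a Cauchy sequence, and its limit lies in $P(u)$. Uniqueness and the Hölder bound are contained in (8). The mapping $u\mapsto u-P(u)$ is then bounded and $\frac1q$-Hölder continuous on $V$. The last assertion follows from Lemma 4.1 and the second inequality in (3). $\square$

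The following proposition serves for both the local and the uniform theorem.

**Proposition 4.3.** *For an open set $U\subset X\setminus C$, the following properties are equivalent:*

- (A1) *$U\subset S_C$;*
- (A2) *$P$ is single-valued and continuous on $U$;*
- (A3) *$P$ is single-valued and norm-to-weak continuous on $U$;*
- (A4) *$d$ is $C^1$ on $U$;*
- (A5) *$d$ is Fréchet differentiable on $U$;*
- (A6) *$d$ is Fréchet regular on $U$;*
- (A7) *$d$ has a Gâteaux derivative of norm one at each point of $U$;*
- (A8) *$\partial_Fd(u)\ne\emptyset$ for all $u\in U$;*
- (A9) *$P(u)\neq\emptyset$ and $\partial^-d(u)\ne\emptyset$ for all $u\in U$.*

*When $C$ is weakly closed, they are also equivalent to*

- (A10) *$P$ is single-valued on $U$.*

**Proof.** (A1) $\Rightarrow$ (A2): By Lemma 3.1, $P$ is single-valued on $U$. If $u_n\to u$ in $U$, then $\|u-P(u_n)\|\le d(u)+2\|u-u_n\|$, so $P(u_n)\to P(u)$ by the same lemma.

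(A2) $\Leftrightarrow$ (A3): If $u_n\to u$, then $\|u_n-P(u_n)\|\to\|u-P(u)\|$. The equivalence follows from the Kadec property.

(A2) $\Rightarrow$ each of (A4)–(A9): By Lemma 4.1, $d$ is $C^1$ on $U$, and its derivative $J(u-P(u))/d(u)$ has norm one.

Each of (A4), (A5) and (A6) implies (A8). Also (A7) implies (A1), since the slope at $u$ is at least $\langle\nabla d(u),e\rangle$ for every unit vector $e$.

(A8) or (A9) $\Rightarrow$ (A1): Fix $u\in U$ and take $h_t$ as in (9). Under (A9), choose all the $y_t$ equal to one point of $P(u)$, so that $h_t$ has a fixed direction. In either case, adding the subgradient inequalities for the increments $h_t$ and $-h_t$ gives
$$d(u+h_t)+d(u-h_t)-2d(u)\ge-o(t).$$
By (9), $d(u-h_t)-d(u)\ge t-o(t)$. Hence $u\in S_C$.

Finally, (A2) implies (A10). Suppose that $C$ is weakly closed, that (A10) holds, and that $u_n\to u$ in $U$. Any weak subsequential limit $z$ of the bounded sequence $(P(u_n))$ lies in $C$ and satisfies $\|u-z\|\le\lim d(u_n)=d(u)$. So $z=P(u)$, and reflexivity yields (A3). $\square$

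We can now prove [2, Theorem 4.9]. We keep its labels and add the slope condition (S).

**Theorem 4.4.** *Let $X$ be as in Section 1, let $C\subset X$ be closed and let $\bar x\in C$. The properties below are equivalent. Each property involving $U$ is required for some open neighbourhood $U$ of $\bar x$.*

- (S) *$U\setminus C\subset S_C$;*
- (a) *$C$ is prox-regular at $\bar x$;*
- (b) *$P$ is single-valued and $\frac1q$-Hölder continuous on $U$;*
- (c) *$P$ is single-valued and norm-to-weak continuous on $U$;*
- (d) *for some $\varepsilon>0$, $P(x+\varepsilon\nu(p))=\{x\}$ whenever $x\in C\cap B(\bar x,\varepsilon)$ and $0\ne p\in N_C(x)$;*
- (e) *for some $\varepsilon>0$, $P(x+\varepsilon\nu(u-x))=\{x\}$ whenever $P(u)=\{x\}$, $u\neq x$ and $0<\|u-\bar x\|<\varepsilon$;*
- (f) *$d^2$ is differentiable on $U$ with locally $\alpha$-Hölder continuous derivative, where $\alpha=(s-1)/q$;*
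- (g) *$d$ is Fréchet differentiable on $U\setminus C$;*
- (h) *$d$ has a Gâteaux derivative of norm one at each point of $U\setminus C$;*
- (i) *$\partial_Fd(u)\neq\emptyset$ for all $u\in U$;*
- (j) *$d$ is Fréchet regular on $U\setminus C$;*
- (k) *$P(u)\ne\emptyset$ and $\partial^-d(u)\ne\emptyset$ for all $u\in U$;*
- (l) *$\psi_C$ is $J$-plr at $\bar x$;*
- (m) *for some $\varepsilon,\rho>0$, $N_C^{*\varepsilon}$ is $J$-hypomonotone of degree $\rho$ on $B(\bar x,\varepsilon)$.*

*When $C$ is weakly closed, they are also equivalent to*

- (n) *$P$ is single-valued on $U$.*

**Proof.** At points $x\in C$ we always have $P(x)=\{x\}$ and $0\in\partial_Fd(x)\subset\partial^-d(x)$. So Proposition 4.3, applied to $U\setminus C$, shows that (S), (g), (h), (i), (j) and (k) are equivalent. It also shows that (c) implies (S), and that (n) implies (S) when $C$ is weakly closed. Clearly (b) implies (c) and (n), and (f) implies (g). It therefore suffices to prove the chain
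$$\text{(S)}\Rightarrow\text{(e)}\Rightarrow\text{(d)}\Rightarrow\text{(a)}\Rightarrow\text{(l)}\Rightarrow\text{(m)}\Rightarrow\text{(b) and (f)}.$$

(S) $\Rightarrow$ (e): Choose $\varepsilon>0$ with $B(\bar x,2\varepsilon)\setminus C\subset S_C$. For $u$ and $x$ as in (e), Lemma 3.3 with $t=\varepsilon$ gives $x\in P\big(x+(d(u)+\varepsilon)\nu(u-x)\big)$. Now apply Lemma 1.2.

(e) $\Rightarrow$ (d): Let $x\in C\cap B(\bar x,\varepsilon)$ and $0\neq p\in N_C(x)$. For small $\tau>0$, the point $u:=x+\tau\nu(p)$ lies in $B(\bar x,\varepsilon)$, and $P(u)=\{x\}$ by Lemma 1.2. Since $u\notin C$, it differs from $x$ and $\bar x$. So (e) applies, with $\nu(u-x)=\nu(p)$.

(d) $\Rightarrow$ (a): Given $\bar p\in N_C(\bar x)$, put $r:=\varepsilon/(\|\bar p\|+\varepsilon)$. For $x$ and $p$ as in Definition 2.1 we have $r\|p\|<\varepsilon$. Hence $P(x+rp)=\{x\}$ by (d) and Lemma 1.2, the case $p=0$ being trivial. In particular, $x$ is nearest to $x+rp$ in $C\cap B(\bar x,\varepsilon)$.

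(a) $\Rightarrow$ (l) $\Rightarrow$ (m) is Proposition 2.3.

(m) $\Rightarrow$ (b) and (f) follows from Lemmas 2.4 and 4.2. $\square$

**Remark 4.5.** In the proof of Lemma 2.4 one may bound $\|Ja_1-Ja_2\|$ by $K'\|a_1-a_2\|^{s-1}$ instead of by a constant. This raises the exponent in (b) to $1/(q-s+1)$, so that $P$ is Lipschitz near $\bar x$ when $q=s=2$. For sharp moduli of continuity of projections onto weakly convex sets, see [13].

## 5. Characterizations of uniformly prox-regular sets

For $r>0$, let $U_C(r):=\{u\in X:0<d(u)<r\}$. The set $C$ is *uniformly $r$-prox-regular* if $P(x+rp)=\{x\}$ for all $x\in C$ and all $p\in N_C(x)$ with $\|p\|<1$. The same lemmas give [2, Theorem 5.2], with the same radius $r$ in every assertion.

**Theorem 5.1.** *Let $X$ be as in Section 1, let $C\subset X$ be nonempty and closed, and let $r>0$. The following properties are equivalent:*

- (S) *$U_C(r)\subset S_C$;*
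- (a) *$C$ is uniformly $r$-prox-regular;*
- (b) *$d$ is $C^1$ on $U_C(r)$;*
- (c) *$d$ is Fréchet regular on $U_C(r)$;*
- (d) *$d$ is Fréchet differentiable on $U_C(r)$;*
- (e) *$d$ has a Gâteaux derivative of norm one at each point of $U_C(r)$;*
- (f) *$\partial_Fd(u)\ne\emptyset$ for all $u\in U_C(r)$;*
- (g) *$P(u)\neq\emptyset$ and $\partial^-d(u)\neq\emptyset$ for all $u\in U_C(r)$;*
- (h) *$d^2$ is $C^1$ on $U_C(r)$ with locally Hölder continuous derivative;*
- (i) *$P$ is single-valued and locally Hölder continuous on $U_C(r)$;*
- (j) *$P$ is single-valued and norm-to-weak continuous on $U_C(r)$;*
- (k) *$x\in P(x+r\nu(p))$ whenever $x\in C$ and $0\ne p\in N_C(x)$;*
- (l) *$x\in P(x+r\nu(u-x))$ whenever $u\in U_C(r)$ and $P(u)=\{x\}$.*

*When $C$ is weakly closed, they are also equivalent to*

- (m) *$P$ is single-valued on $U_C(r)$.*

**Proof.** By Proposition 4.3, property (S) is equivalent to each of (b)–(g) and (j), and to (m) when $C$ is weakly closed. Since (h) implies (d) and (i) implies (j), it remains to prove
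$$\text{(S)}\Rightarrow\text{(l)}\Rightarrow\text{(k)}\Rightarrow\text{(a)}\Rightarrow\text{(h) and (i)}.$$

(S) $\Rightarrow$ (l): For $t:=r-d(u)$ we have $B(u,t)\setminus C\subset U_C(r)$. Apply Lemma 3.3.

(l) $\Rightarrow$ (k): For small $\tau>0$, Lemma 1.2 shows that $u:=x+\tau\nu(p)$ lies in $U_C(r)$ and satisfies $P(u)=\{x\}$. Apply (l) to $u$.

(k) $\Rightarrow$ (a) follows from Lemma 1.2.

(a) $\Rightarrow$ (h) and (i): Fix $\bar u\in U_C(r)$ and $t>0$ with $2t<d(\bar u)<r-2t$. By Lemma 4.2, it suffices to check (8) on $V:=B(\bar u,t)$.

Let $u_i\in V$ and $x_i\in P(u_i)$, and put $e_i:=\nu(u_1-x_i)$ for $i=1,2$. Since $t<d(u_1)<r-t$, property (a) gives $d(u_1+te_1)=d(u_1)+t$. Inequality (5), with $u=u_1$, $y=x_2$ and $h=te_1$, then yields
$$2kt\,\|e_1-e_2\|^q\le\|u_1-x_2\|-d(u_1)\le2\|u_1-u_2\|.$$
Finally, $x_2-x_1=d(u_1)(e_1-e_2)-\big(\|u_1-x_2\|-d(u_1)\big)e_2$. Therefore
$$\|x_1-x_2\|\le r\Big(\frac{\|u_1-u_2\|}{kt}\Big)^{1/q}+2\|u_1-u_2\|,$$
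which gives (8). $\square$
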